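# Graph Clustering on a Resolution Plateau

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering that stays optimal over a long interval of resolution parameters is commonly taken to be meaningful. We ask what the length of that interval guarantees. For the LambdaPrime objective on an $n$-node graph, call a clustering *$K$-stable* if it is optimal for every $\lambda$ in some interval $[\alpha,K\alpha]$. We find three thresholds, at $K=n^{1/2}$, $n^{2/3}$ and $n$.

For $K\le n$, we compute a family containing every $K$-stable clustering in deterministic time $n^{O(n^2/K^2)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a logarithmic factor for $K=n^\theta$ with $1/2\le\theta<1$, and stability up to $\sqrt n$ does not allow subexponential time. If $K>2n^{2/3}$, any two clusterings on the same plateau differ in at most $4n^2/K^2$ nodes. In contrast, projective planes give plateaus with $K=\Omega(n^{2/3})$ that carry two completely different clusterings. Finally, if $K>n-1$, stable clusterings solve the LP relaxation, and stable LP solutions are integral. Stars show that the last statement is sharp.

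## 1 Introduction

Graph clustering seeks a partition of the nodes into groups that are well connected internally and sparsely connected to one another. Many objectives for this task include a resolution parameter, and the right value is rarely known. A standard remedy is to sweep the parameter and report the clusterings that persist over long intervals, or *plateaus* [1, 17]. This practice suggests two hopes: that a long plateau identifies essentially one clustering, and that such a clustering is easy to find. We determine how long a plateau must be for each to hold.

### 1.1 Plateaus in Parametric Graph Clustering

We work with the LambdaPrime objective of Gan, Gleich, Veldt, Wirth and Zhang [8]. It charges $1$ for each edge between clusters and $\lambda$ for each pair of nodes within a cluster. Gan et al. approximate this NP-hard objective for all $\lambda$ by solving $O(\log n)$ linear programs. They also introduce the *optimal range* of an LP solution, and show that on a star one fractional solution stays optimal while $\lambda$ grows by a factor of order $n$.

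In their work, optimal ranges serve to reduce the number of LP evaluations. We instead treat a long optimal range as a hypothesis, and ask what follows from it. We know of no earlier worst-case guarantee, for either exact recovery or uniqueness, that uses this hypothesis alone.

### 1.2 Overview of Contributions

A clustering is *$K$-stable* if it is optimal throughout some interval $[\alpha,K\alpha]\subseteq(0,1]$. Except for the partition into connected components, this forces $K\le n^2/4$.

**Long Plateaus and Linear Programming.** The star turns out to be an extremal example.

> **Theorem** (Section 3, Theorems 2 and 3). If $K>n-1$, every $K$-stable clustering is the unique LP optimum at some $\lambda$, and every LP solution that is optimal throughout $[\alpha,K\alpha]$ is integral. On stars, a fractional solution attains $K=n-1$.

**Finding All Stable Clusterings.** Our main algorithm handles shorter plateaus. It makes no assumption on the number or sizes of the clusters.

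> **Theorem** (Section 4, Theorem 6). For $1\le K\le n$, a family containing every $K$-stable clustering can be computed deterministically in time $n^{O(n^2/K^2)}$.

This is polynomial for $K=\varepsilon n$ with any fixed $\varepsilon>0$. It is subexponential once $K=\omega(\sqrt{n\log n})$.

**When a Plateau Determines Its Clustering.** Approximate uniqueness has a different threshold.

> **Theorem** (Section 5, Theorems 7 and 8). If $K>2n^{2/3}$, two clusterings that are optimal throughout $[\alpha,K\alpha]$ differ in at most $4n^2/K^2$ nodes. There are graphs with $K=\Omega(n^{2/3})$ and two such clusterings for which no pair of nodes is together in both.

**A Matching Lower Bound.** The quadratic dependence on $n/K$ is necessary.

> **Theorem** (Section 6, Theorem 11). Fix $0\le\theta<1$. Finding an optimal clustering on a plateau with $K=n^\theta$ is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be done in time $2^{o(\min\{n,\,n^2/K^2\})}$.

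Dynamic programming over subsets solves every instance in time $3^n\,\mathrm{poly}(n)$. Under ETH, our results therefore determine the exponent of the running time up to a factor $\log n$ for every such $\theta$.

## 2 The LambdaPrime Objective and Stable Clusterings

Let $G=(V,E)$ be a simple graph with $n\ge3$ nodes. For disjoint $A,B\subseteq V$, let $e(A,B)$ count the edges between them, and put $\mathrm{cut}(A)=e(A,V\setminus A)$. For $\lambda\in(0,1]$, a clustering $\mathcal C$ has cost
$$\sum_{S\in\mathcal C}\left(\tfrac12\,\mathrm{cut}(S)+\lambda\binom{|S|}{2}\right).$$
The LP relaxation is
$$\text{minimize}\ \sum_{ij\in E}x_{ij}+\lambda\sum_{i<j}(1-x_{ij})\qquad\text{subject to}\quad x_{ij}\le x_{ik}+x_{kj},\quad 0\le x_{ij}\le1 .$$
We set $x_{ii}=0$ and identify clusterings with integral feasible points. LambdaCC [21] and the constant Potts model [18] have the same optimal clusterings at each $\lambda<1$, so our results apply to them too.

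The cost of a fixed solution is linear in $\lambda$, and the optimal cost is concave. Hence the *optimal range* of a solution, the set of $\lambda$ at which it is optimal, is an interval. Any other solution that is optimal at an interior point of this interval has the same cost line, and so has the same range.

**Definition.** Let $0<\alpha\le\beta$. A clustering $\mathcal C$ is *$(\alpha,\beta)$-separated* if

- **(S1)** $e(A,S\setminus A)\ge\beta|A||S\setminus A|$ for all $S\in\mathcal C$ and $A\subseteq S$;
- **(S2)** $e(S,T)\le\alpha|S||T|$ for all distinct $S,T\in\mathcal C$.

These are the familiar optimality conditions [16, 19, 21], taken at two different parameter values.

**Lemma 1.** *A clustering that is optimal at both $\alpha$ and $\beta$ is $(\alpha,\beta)$-separated.*

*Proof.* If (S1) fails, splitting $S$ lowers the cost at $\beta$. If (S2) fails, merging $S$ and $T$ lowers the cost at $\alpha$. ∎

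If $\mathcal C$ cuts an edge, then (S2) gives $\alpha\ge4/n^2$. If it cuts none, then by (S1) it is the partition into connected components.

## 3 Long Plateaus and the LP Relaxation

We first show that a sufficiently stable clustering solves the LP.

**Theorem 2.** *If $\mathcal C$ is $(\alpha,\beta)$-separated and $\alpha<\lambda<\beta/(n-1)$, then $\mathcal C$ is the unique optimal LP solution at $\lambda$.*

*Proof.* Let $x$ be feasible. For distinct clusters $S,T$, define
$$R_S=\max_{u\in S}\sum_{j\in S}x_{uj},\qquad M_{ST}=\sum_{i\in S,\,j\in T}(1-x_{ij}).$$
The cost of $x$ minus the cost of $\mathcal C$ equals
$$\sum_S\Big(\sum_{ij\in E(S)}x_{ij}-\lambda\sum_{\{i,j\}\subseteq S}x_{ij}\Big)+\sum_{\{S,T\}}\Big(\lambda M_{ST}-\sum_{uv\in E(S,T)}(1-x_{uv})\Big).\tag{1}$$

Let $u$ attain $R_S$, and put $A_t=\{j\in S:x_{uj}>t\}$ for $t\ge0$. Since $u\notin A_t$, (S1) gives $e(A_t,S\setminus A_t)\ge\beta|A_t|$. Integrating over $t$ yields
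$$\sum_{ij\in E(S)}x_{ij}\ \ge\sum_{ij\in E(S)}|x_{ui}-x_{uj}|\ \ge\ \beta R_S .$$
Also $\sum_{\{i,j\}\subseteq S}x_{ij}\le|S|R_S/2\le(|S|-1)R_S$, where we use $R_S=0$ for singletons.

For $u,i\in S$ and $v,j\in T$, the triangle inequality gives $1-x_{uv}\le(1-x_{ij})+x_{ui}+x_{vj}$. Average this over $i,j$, and sum over the at most $\alpha|S||T|$ edges $uv$:
$$\sum_{uv\in E(S,T)}(1-x_{uv})\le\alpha\big(M_{ST}+|T|R_S+|S|R_T\big).$$
Since $\alpha<\lambda$, it follows that (1) is at least
$$\big(\beta-\lambda(n-1)\big)\sum_SR_S+(\lambda-\alpha)\sum_{\{S,T\}}M_{ST}.$$
This is positive unless all $R_S$ and $M_{ST}$ vanish, which happens only when $x$ is $\mathcal C$. ∎

In particular, solving the LP at $O(\log n)$ powers of two finds every $K$-stable clustering with $K>2(n-1)$. The next theorem goes in the opposite direction.

**Theorem 3.** *If a non-integral LP solution $x$ is optimal at both $\alpha$ and $\beta$, where $0<\alpha\le\beta$, then $\beta\le(n-1)\alpha$.*

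*Proof.* Call a pair $ij$ *near* if $x_{ij}<1$. Call it *bridged* if $x_{ij}=1$ and some third node is near both $i$ and $j$. Let $D>0$ be the sum of $x$ over near pairs, $P$ the sum of $x$ over near edges, and $B$ the number of bridged pairs. Let $\delta>0$ be sufficiently small.

*Step 1: Expanding.* The point $\min\{1,(1+\delta)x\}$ is feasible. It multiplies the near coordinates by $1+\delta$ and fixes the others. Optimality at $\beta$ gives $P\ge\beta D$.

*Step 2: Contracting.* Let $x'$ multiply the near and bridged coordinates by $1-\delta$ and fix the others. We check that $x'_{ij}\le x'_{ik}+x'_{kj}$. This is immediate if $ij$ was scaled. Otherwise $x_{ij}=1$ and $ij$ is not bridged, so we may assume $x_{ik}=1$.

If $x_{kj}>0$, the right side is at least $(1-\delta)(1+x_{kj})\ge1$. If $x_{kj}=0$, any node bridging $ik$ would also bridge $ij$, so $x'_{ik}=1$. Thus $x'$ is feasible, and optimality at $\alpha$ gives $P\le\alpha(D+B)$.

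*Step 3: Counting.* Each bridged pair lies in a triple whose other two sides are near and have total length at least $1$. Distinct bridged pairs give distinct triples, and each near pair lies in $n-2$ triples. Hence $B\le(n-2)D$.

Together, the three steps give $\beta D\le P\le\alpha(n-1)D$. ∎

### 3.1 Tightness on Star Graphs

Take a star with center $1$. Set $x_{1i}=1/2$ for each leaf $i$, and $x_{ij}=1$ between leaves. This solution costs $(1+\lambda)(n-1)/2$. Gan et al. [8] show that it is optimal on $(\frac1{n-1},\frac12)$. In fact it is optimal on all of $[\frac1{n-1},1]$, so Theorem 3 is sharp.

To see this, put $\tau=(1-\lambda)/(n-2)\in[0,\lambda]$. For every feasible $x$ and distinct leaves $i,j$, we have $\lambda(1-x_{ij})\ge\tau(1-x_{1i}-x_{1j})$. After substituting into the objective, the variables $x_{1i}$ cancel. What remains is the lower bound $\lambda(n-1)+\tau\binom{n-1}2=(1+\lambda)(n-1)/2$.

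## 4 Finding All Stable Clusterings

In this section, $1\le K\le n$ and $\beta=K\alpha$. We write
$$r=\frac nK,\qquad \sigma=\frac{4r}{K},\qquad\text{so that}\quad\sigma n=4r^2 .$$

### 4.1 Overview of Proof

Each cluster of a separated clustering is a near-minimum cut of a suitable subgraph, which gives a list of $n^{O(r)}$ possible clusters. Guessing the clusters from this list is too slow, since their number is not bounded in terms of $r$.

We show that a cluster $S$ can instead be specified by $O(\sigma|S|)$ nodes, and by none at all when $\sigma|S|<1$. The whole clustering is then specified by $O(\sigma n)=O(r^2)$ nodes.

### 4.2 A Crossing Lemma

Let $\mathcal C$ be $(\alpha,\beta)$-separated. Call a nonempty set $X$ *admissible* for $\mathcal C$ if
$$\mathrm{cut}(X)\le r\beta|X|,\tag{2}$$
$$e(X\cap S,X\setminus S)\ge\beta|X\cap S||X\setminus S|\quad\text{for all }S\in\mathcal C.\tag{3}$$
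Since $r\beta=\alpha n$, every cluster of every $(\alpha,\beta)$-separated clustering is admissible for $\mathcal C$.

**Lemma 4.** *Let $X$ be admissible for $\mathcal C$, and let $U$ be the union of the clusters that meet $X$. Then $|U|\le2r|X|$, and every $S\in\mathcal C$ satisfies*
$$|X\cap S|\,|X\setminus S|\le\frac{|S||U|}{K},\qquad \min\{|X\cap S|,\,|X\setminus S|\}\le\sigma|S|.$$

*Proof.* If $S$ meets $X$, then (S1) gives $\beta|S\setminus X|\le e(S\cap X,S\setminus X)$. Summing over these clusters and using (2), we obtain
$$\beta|U\setminus X|\le\mathrm{cut}(X)\le r\beta|X|.$$
So $|U|\le(r+1)|X|\le2r|X|$.

By (3) and (S2),
$$\beta|X\cap S||X\setminus S|\le e(S,U\setminus S)\le\alpha|S||U|.$$
This is the product bound. The larger of the two factors is at least $|X|/2$, so the smaller is at most $2|S||U|/(K|X|)\le\sigma|S|$. ∎

### 4.3 Listing Possible Clusters

We use two published facts. For $\rho\ge1$, a connected graph on at most $n$ nodes has $n^{O(\rho)}$ cuts whose size is at most $\rho$ times the minimum [11]. Moreover, its cuts can be enumerated deterministically in nondecreasing order of size with polynomial delay [20].

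**Lemma 5.** *Given $\alpha$ and $K$, one can compute in time $n^{O(r)}$ a list $\mathcal L$ of sets with the following property. For every $(\alpha,\beta)$-separated clustering $\mathcal C$, we have $\mathcal C\subseteq\mathcal L$, and every member of $\mathcal L$ is admissible for $\mathcal C$.*

*Proof.* Starting from $V$, recursively split each set $W$ along a minimum cut of $G[W]$ until only singletons remain. This produces $2n-1$ sets. Let $\mathcal L_0$ contain all these sets. For each of them with $|W|\ge2$ and $G[W]$ connected, also include both sides of every cut of $G[W]$ of size at most $2r$ times the minimum. This takes time $n^{O(r)}$.

Let $S\in\mathcal C$. If $|S|=1$, then $S\in\mathcal L_0$. Otherwise, let $W$ be the smallest set of the recursion that contains $S$. The chosen minimum cut of $G[W]$ splits $S$. By (S1), its size is at least $\beta(|S|-1)\ge\beta|S|/2>0$. Since $\mathrm{cut}(S)\le r\beta|S|$, either $S=W$ or $S$ is a side of one of the enumerated cuts. So $\mathcal C\subseteq\mathcal L_0$.

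Let $\mathcal L$ consist of those $X\in\mathcal L_0$ that satisfy (2), and that satisfy the inequality in (3) for every $S\in\mathcal L_0$. These sets are admissible because $\mathcal C\subseteq\mathcal L_0$. The clusters of $\mathcal C$ pass both tests by (S1) and (S2). ∎

Testing only against $\mathcal L_0$ avoids the need to check (S1) itself, which is a sparsest cut problem.

### 4.4 The Algorithm

For $Z\subseteq V$, let $\Phi(Z)$ be a largest member of $\mathcal L$ containing $Z$, with ties broken by a fixed rule. An *advice* is a sequence of node sets $Z_1,F_1,\dots,Z_n,F_n$. Its size is the sum of their sizes.

> **Algorithm 1** (Decode). For $i=1,2,\dots$, until all nodes are covered:
>
> 1. Let $v_i$ be the lowest-numbered uncovered node.
> 2. Set $S_i=\Phi(Z_i\cup\{v_i\})\mathbin{\triangle}F_i$.
> 3. Abort if $S_i$ is undefined, omits $v_i$, or meets an earlier set.
>
> Return $\{S_1,S_2,\dots\}$.

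**Theorem 6.** *Given $G$ and $1\le K\le n$, one can compute deterministically, in time $n^{O(n^2/K^2)}$, a family of clusterings that contains every $K$-stable clustering.*

*Proof.* If $\sigma\ge1$, then $n\le4r^2$, and we output all of the at most $n^n$ clusterings. So assume $\sigma<1$, and suppose first that $\alpha$ is known.

Let $\mathcal C$ be $(\alpha,\beta)$-separated. Order its clusters $S_1,S_2,\dots$ by their lowest-numbered nodes $v_1,v_2,\dots$. Put $m_i=\lfloor\sigma|S_i|\rfloor<|S_i|$, and let $Z_i$ consist of any $m_i$ nodes of $S_i\setminus\{v_i\}$.

Since $S_i\in\mathcal L$, the set $X=\Phi(Z_i\cup\{v_i\})$ exists and has $|X|\ge|S_i|$. We have $|X\cap S_i|\ge m_i+1>\sigma|S_i|$, so Lemma 4 forces $|X\setminus S_i|\le m_i$. Because $|X|\ge|S_i|$, also $|S_i\setminus X|\le m_i$.

Take $F_i=X\mathbin\triangle S_i$. Algorithm 1 then returns $\mathcal C$, from advice of size at most
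$$3\sum_i m_i\le3\sigma n=12r^2 .$$
There are at most $(2n^2+1)^{12r^2}$ advices of this size, and we try them all.

It remains to guess $\alpha$. Add the partition into connected components to the output. By Lemma 1, any other $K$-stable clustering is $(\alpha',K\alpha')$-separated for
$$\alpha'=\max_{S\ne T}\frac{e(S,T)}{|S||T|}>0.$$
There are at most $n^4$ possible values of $\alpha'$, and we try each. ∎

If $\lambda$ lies in the optimal range of a $K$-stable clustering, the cheapest member of the family is therefore exactly optimal at $\lambda$. This remains true if we keep, for each number of cut edges, just one member with the fewest pairs inside clusters. At most $|E|+1$ clusterings then remain. The algorithm does not certify which of its outputs are stable.

## 5 When a Plateau Determines Its Clustering

Applying Lemma 4 to two clusterings at once shows that they must be close.

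**Theorem 7.** *Let $K>2n^{2/3}$, and let $\mathcal C$ and $\mathcal C'$ be optimal throughout $[\alpha,K\alpha]$. Then they have the same number of clusters, and one is obtained from the other by moving at most $4n^2/K^2$ nodes.*

*Proof.* If $K>n$, then $\mathcal C=\mathcal C'$ by Theorem 2. Otherwise, use the notation of Section 4. The hypothesis gives $\sigma\le4r^2/K<1/2$.

Let $X\in\mathcal C'$. Sum the product bound of Lemma 4 over the clusters of $\mathcal C$ that meet $X$:
$$\sum_S|X\cap S||X\setminus S|\le\frac{|U|^2}{K}\le\frac{4r^2|X|^2}{K}<\frac{|X|^2}{2}.$$
If no cluster contained more than half of $X$, the left side would be at least $|X|^2/2$. So some $S=\pi(X)$ does, and Lemma 4 gives $|X\setminus S|\le\sigma|S|$.

With the roles of the clusterings exchanged, Lemma 4 gives $\min\{|S\cap X|,|S\setminus X|\}\le\sigma|X|$. Since $|S\cap X|>|X|/2>\sigma|X|$, we conclude that $|S\setminus X|<|S\cap X|$. Thus $X$ contains more than half of $\pi(X)$, so $\pi$ is injective. By symmetry it is a bijection. Finally, $\sum_X|X\setminus\pi(X)|\le\sigma n=4r^2$. ∎

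### 5.1 Tightness on Flag Graphs

A projective plane of order $q$ has $k=q^2+q+1$ points and $k$ lines. A *flag* is a point together with a line through it. Let $G_q$ have the $n=k(q+1)$ flags as nodes, with two flags adjacent when they share a point or a line.

Grouping the flags by point partitions $G_q$ into cliques, and so does grouping them by line. No two flags are together in both clusterings.

**Theorem 8.** *For every sufficiently large prime power $q$, both clusterings are optimal throughout $[1020/q^2,\,1]$. In particular, both are $\Omega(n^{2/3})$-stable.*

*Proof.* Consider a clustering with $I$ edges and $D$ non-adjacent pairs inside clusters. Its cost is $|E|-(1-\lambda)I+\lambda D$. Our two clusterings have $I=nq/2$ and $D=0$. It therefore suffices to prove that every clustering satisfies
$$I-\frac{nq}2\le1020\,\delta,\qquad\text{where }\delta=D/q^2.\tag{4}$$

For a flag $f$, let $y_f$ count the other flags of its cluster that share its point, and let $z_f$ count those that share its line. Both lie in $[0,q]$. Put
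$$Y=\sum_f y_f,\qquad Z=\sum_f z_f,\qquad \bar Y=nq-Y.$$
Then $2I-nq=Z-\bar Y$. By exchanging points and lines we may assume $Z\le Y$. We may also assume $\bar Y<Z$, since otherwise (4) holds. Define
$$Q=\frac1q\sum_fy_fz_f,\qquad R=\frac1q\sum_f(q-y_f)(q-z_f)\ge0 .$$
Expanding $R$ gives $Q=Z-\bar Y+R$. We bound $Q$ from both sides.

*Step 1: Bounding $Q$ from above.* A *block* is a nonempty set consisting of all flags of one cluster on one line. For a block $B$, put
$$y_B=\sum_{f\in B}y_f,\qquad D_B=\sum_{\{f,g\}\subseteq B}y_fy_g .$$
Take distinct $f,g\in B$, and flags $f'\ne f$ and $g'\ne g$ of the same cluster that share their respective points. Then $f'$ and $g'$ are non-adjacent. They also determine $f$ and $g$, because two points lie on exactly one line. Hence $\sum_BD_B\le D$.

Since $D_B\ge0$ and $2D_B\ge y_B(y_B-q)$, we have $y_B\le q+\sqrt{2D_B}$. Also $\sum_B(|B|-1)^2\le Z$. By Cauchy–Schwarz,
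$$Q=\frac1q\sum_B(|B|-1)y_B\le\sum_B(|B|-1)+\sqrt{2Z\delta}.$$
If $j$ flags of $B$ have $y_f\ge q/2$, then $j-1\le\binom j2\le4D_B/q^2$. In total, at most $2\bar Y/q\le 2Z/q$ flags have $y_f<q/2$. Therefore
$$Q\le 2Z/q+4\delta+\sqrt{2Z\delta}.\tag{5}$$

*Step 2: Bounding $Q$ from below.* We claim that
$$Q\ge Z/24-Z/\sqrt q.\tag{6}$$
If $\bar Y\le Z/2$, then $Q\ge Z/2$. So assume $\bar Y>Z/2$. Then $nq=Y+\bar Y\ge3Z/2$.

Let $u_p$ be the minimum of $q-y_f$ over the flags at a point $p$. Let $w_\ell$ be the maximum of $z_f$ over the flags on a line $\ell$. Put $T=(q+1)\sum_pu_p$.

At $p$, some cluster contains $q+1-u_p$ flags, each of which contributes $u_p$ to $\bar Y$. Each of the other $u_p$ flags contributes between $u_p$ and $q$. Thus $T\le\bar Y\le2T$, which gives $T\ge Z/4$ and $\|u\|^2\le q\sum_pu_p\le Z$.

Each line $\ell$ contributes at least $w_\ell(w_\ell+1)$ to $Z$, so $\|w\|^2\le Z$. For $q\ge24$, it follows that
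$$\sum_\ell w_\ell\le\sqrt{kZ}\le k\sqrt{2q(q+1)/3}\le\tfrac56kq .$$

Let $M$ be the incidence matrix of the plane and $J$ the all-ones matrix. The row and column sums of $M$ are $q+1$, and $MM^{\mathsf T}=qI_k+J$. Hence $M-\frac{q+1}kJ$ has spectral norm $\sqrt q$, and
$$u^{\mathsf T}Mw\le\frac Tk\sum_\ell w_\ell+\sqrt q\,\|u\|\|w\|\le\tfrac56qT+\sqrt q\,Z .$$
Consequently,
$$Q\ge R\ge\frac1q\sum_{p\in\ell}u_p(q-w_\ell)=T-\frac{u^{\mathsf T}Mw}q\ge\frac T6-\frac Z{\sqrt q},$$
which proves (6).

*Step 3: Combining the bounds.* For large $q$, (5) and (6) give
$$Z/30\le4\delta+\sqrt{2Z\delta}\le34\delta+Z/60 .$$
So $Z\le2040\,\delta$. Since $I-nq/2\le Z/2$, this proves (4). ∎

## 6 Lower Bounds from Triangle Partitions

We reduce from the problem of partitioning the vertices of a graph $H$ into triangles. On $m$-vertex graphs of maximum degree four, this problem is NP-complete, and it has no $2^{o(m)}$-time algorithm unless ETH fails [15]. We may assume that every vertex of $H$ lies in a triangle.

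We build $O(\sqrt m)$ large cliques, together with $O(m)$ further nodes that must choose among them. Any two cliques compete for at most two of these nodes. This keeps the edge density between clusters low, and so makes the plateau long.

### 6.1 The Construction

A *site* is a triangle or a single vertex of $H$. Each vertex lies in at most six triangles, so there are $N\le3m$ sites. Two distinct sites *conflict* if they intersect or are joined by an edge of $H$. The conflict graph has maximum degree at most an absolute constant $d$. Put $t=\lceil\sqrt N\rceil$ and $k=(2d^2+2)t$.

We need a harmonious coloring, in the sense of [12], with small color classes.

**Lemma 9.** *In polynomial time, the sites can be colored with $k$ colors so that conflicting sites get different colors, each color is used at most $t$ times, and each pair of colors occurs on at most one conflicting pair.*

*Proof.* Color the sites one at a time. For the current site, forbid:

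- colors already used $t$ times, of which there are at most $t$;
- colors of sites within distance two in the conflict graph, of which there are at most $d^2$;
- colors already paired with the color of a neighbor, of which there are at most $d^2t$.

Some color remains. Using it preserves all three properties, because the colored neighbors of the current site have distinct colors. ∎

Let $\chi$ be this coloring, and fix an integer $s\ge36t$. For each color $c$, the graph $G$ has a clique $A_c$ on $s$ nodes, called an *anchor*. The other nodes are *tokens*. Each token has a set of *permitted* colors and is adjacent to all nodes of the corresponding anchors. There are three kinds of token.

1. Each vertex $v$ of $H$ is a token, permitted the colors of the triangles that contain it. The edges of $H$ are the only edges between tokens.
2. For each triangle $\Delta$ and $v\in\Delta$, there is a token $(\Delta,v)$, permitted $\chi(\Delta)$ and $\chi(\{v\})$.
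3. If color $c$ is used by $a$ triangles and $b$ single vertices, there are $3t-3a-b\ge0$ tokens permitted only $c$.

There are $3tk$ tokens, so $n=k(s+3t)$. Each color is permitted to at most $9t$ tokens. At most two tokens are permitted both of two given colors: such tokens come from a unique conflicting pair of sites, and two sites share at most two vertices.

### 6.2 Optimal Clusterings

An *assignment* is a clustering with one cluster for each anchor, in which every token joins a permitted anchor.

**Lemma 10.** *For $\lambda\in[5/s,\,1/4]$, every optimal clustering of $G$ is an assignment.*

*Proof.* Two nodes of one anchor are adjacent and have the same other neighbors. Suppose they lie in different clusters, and consider moving either one to the cluster of the other. The two changes in cost sum to $-2(1-\lambda)<0$, so one move is an improvement. Hence no anchor is split.

Suppose a cluster contains $j\ge2$ anchors, including $A_c$. Split off $A_c$, along with those tokens of the cluster whose only permitted color among these $j$ is $c$. This cuts at most $2(j-1)s$ edges at $A_c$, and at most $4\cdot9t\le s$ edges between tokens. It saves at least $\lambda(j-1)s^2\ge5(j-1)s$, so it is an improvement. Hence each cluster contains at most one anchor.

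A token that is not with a permitted anchor has at most four neighbors in its cluster. If that cluster contains an anchor, isolating the token saves at least $\lambda s\ge5$ and is an improvement. So a cluster with an anchor contains only tokens permitted there, and has at most $s+9t\le2s$ nodes. Finally, moving a token from a cluster with no anchor to a permitted anchor changes the cost by at most $4-s+2\lambda s<0$. ∎

### 6.3 Establishing the Lower Bound

**Theorem 11.** *Fix $0\le\theta<1$. Consider the problem of finding an optimal clustering at a given $\lambda$, under the promise that $\lambda$ lies in the optimal range of an $n^\theta$-stable clustering. This problem has no polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. Unless ETH fails, it has no algorithm with running time $2^{o(n^{\min\{1,\,2-2\theta\}})}$.*

*Proof.* In an assignment, each token has exactly $s$ uncut edges to anchors. Up to a constant independent of the assignment, the cost is therefore
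$$-h+\lambda\sum_c\binom{s+\ell_c}{2},\tag{7}$$
where $h$ counts the uncut edges of $H$ and $\ell_c$ counts the tokens assigned to $A_c$.

A vertex $v$ assigned to $A_c$ lies in exactly one triangle of color $c$. If a neighbor of $v$ in $H$ is also assigned to $A_c$, its triangle of color $c$ is the same one, since otherwise the two would conflict. So each vertex meets at most two uncut edges of $H$. Hence $h\le m$, with equality only if the uncut edges form a triangle partition.

Suppose that $H$ has a triangle partition. Assign each vertex $v$ to the color of its triangle. Assign $(\Delta,v)$ to $\chi(\{v\})$ if $\Delta$ is in the partition, and to $\chi(\Delta)$ otherwise. Each triangle site then accounts for three tokens and each single-vertex site for one. Thus $\ell_c=3t$ for every $c$, and $h=m$.

This assignment minimizes both terms of (7). By Lemma 10, it is optimal throughout $[5/s,1/4]$, so it is $(s/20)$-stable. Moreover, every optimal clustering on this interval has $h=m$ and reveals a triangle partition.

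It suffices to treat $\theta\ge1/2$, since the instances for $\theta=1/2$ also satisfy the promise for smaller $\theta$. Take
$$s=\max\Big\{36t,\ \Big\lceil\big(20(2k)^\theta\big)^{1/(1-\theta)}\Big\rceil\Big\}.$$
Then $s/20\ge(2ks)^\theta\ge n^\theta$. Also $n=\Theta(k^{1/(1-\theta)})$, so $n$ is polynomial in $m$ and $n^{2-2\theta}=\Theta(k^2)=\Theta(m)$.

Run the supposed algorithm on $G$ with $\lambda=1/5$, stopping it at its time bound. Accept exactly when the uncut edges of $H$ in its output form a triangle partition. If $H$ has such a partition, the promise holds and we accept. Otherwise we reject. This decides the triangle problem in polynomial time or in time $2^{o(m)}$, respectively. ∎

The construction also gives unconditional bounds. Let $H$ be a disjoint union of octahedra, each of which has four triangle partitions. For $K=n^\theta$ with $1/2\le\theta<1$, we obtain $4^{m/6}=2^{\Omega(n^2/K^2)}$ optimal clusterings on one plateau. Two of them assign every vertex of $H$ to different anchors. So the bound in Theorem 7 has the right order, and the family in Theorem 6 must sometimes have $2^{\Omega(n^2/K^2)}$ members.

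## 7 Related Work

**Resolution Parameters and Plateaus.** Arenas et al. [1] and Traag et al. [17] examine persistence across resolutions as a way to select clusterings. The requirement that a plateau carry a single clustering is discussed in [22], and Good et al. [9] study the degeneracy of near-optimal modularity partitions. Felipe et al. [6] study partitions that resist single-node moves over an interval of resolutions. Nowozin and Jegelka [14] compute ranges over which an LP solution remains optimal, and Gan et al. [8] adapt their method to LambdaPrime. The star example of [8] is the closest precursor of Theorem 3.

**Stability and Tractability.** Bilu and Linial [4] asked whether stable instances are easy, and Makarychev et al. [13] proved that relaxations of several cut problems are integral on such instances. Their hypothesis allows every weight to be perturbed independently. A plateau tests only one direction of perturbation and does not imply uniqueness, so those results do not apply here. For $k$-means and $k$-median, a gap between the optimal costs for consecutive values of $k$ yields an approximation scheme [2].

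**Enumeration Techniques.** Recovering clusters from small sets of their members is an established idea [3, 5]. Fomin et al. [7] enumerate small cuts to obtain subexponential algorithms for cluster editing with few clusters. Our algorithm uses both ideas. Its additional ingredient is Lemma 4, which makes the total description length independent of the number of clusters. ETH is due to Impagliazzo and Paturi [10].

## 8 Discussion and Future Work

In the worst case, a plateau must be polynomially long to give any of the guarantees studied here. Subexponential algorithms begin near $K=n^{1/2}$, approximate uniqueness near $n^{2/3}$, and exact uniqueness and LP integrality near $n$.

A factor $\log n$ separates our upper and lower bounds in the exponent. We do not know whether a running time of $2^{O(n^2/K^2)}\,\mathrm{poly}(n)$ is possible. A second question is whether, for $K\ge n^{2/3+\varepsilon}$, a stable clustering can be recovered in polynomial time up to $o(n)$ misplaced nodes. Theorem 7 shows that the plateau determines the clustering to this accuracy, and Theorem 11 rules out only exact recovery.
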